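# Exact Detection Thresholds for Tests Based on the Min–Characteristic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the min–characteristic function tests for the Weibull, Pareto and Fréchet families can gain from a better weight. The parameters are estimated by maximum likelihood. The alternatives have $s$ derivatives in $L^r$ and, after standardization, differ from the null density only on a fixed compact interval. We consider all tests that are monotone in the absolute deviation of the empirical min–characteristic function. These include weighted $L^2$ and supremum tests with arbitrary weights, and all their minimum p–value combinations. For $1\le p\le r\le\infty$, the smallest $L^p$ separation at which such a test can be uniformly consistent is of order $n^{-s/(2s+4)}$. We identify the exact constant, which is explicit for $r=\infty$, and a test that attains it. At separations of smaller order there are alternatives against which all these tests are powerless, although the Kolmogorov–Smirnov test has power tending to one. For $p=r=2$ we also find an optimal nonrandom weight, and show that the best monotone test improves on it but saves at most half of the observations.

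*Keywords.* min–characteristic function; Goodness–of–fit test; Minimax separation; Data–driven weight; Kolmogorov inequality

## 1 Introduction

The law of a positive random variable $X$ is determined by its min–characteristic function (minCF) $\mathsf E\min\{1,tX\}$, $t>0$; see Falk and Stupfler (2021). Meintanis, Milošević and Jiménez–Gamero (2023), hereafter MMJ, built goodness–of–fit tests on a weighted $L^2$ distance between the empirical minCF of standardized data and its null counterpart. They proved consistency against fixed alternatives. Their simulations show that power depends on the weight, and they proposed data–driven weights as a direction for improvement.

For the ordinary characteristic function, tuning the weight is very effective. With a simple hypothesis and a Gaussian weight whose scale depends on $n$, it yields the minimax $L^2$ separation rate $n^{-2s/(4s+1)}$ over Sobolev alternatives of smoothness $s$ (Li and Yuan, 2019).

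We show that the minCF behaves differently. Against smooth alternatives confined to a compact interval, no test that is monotone in the absolute deviation of the empirical minCF improves on the rate $n^{-s/(2s+4)}$. We also find the best constant. The proof couples a null sample with an alternative sample so that they have exactly the same maximum likelihood estimator (MLE) and, with probability bounded away from zero, the null sample shows the larger deviation at every $t$.

The paper proceeds as follows. Section 2 describes the tests, the alternatives and earlier work. Section 3 presents the coupling, and Section 4 the lower bounds and an optimal test. The constant is calculated in Section 5, nonrandom weights are treated in Section 6, and Section 7 concludes. The Appendix contains the proofs.

## 2 Goodness–of–fit tests

For $\vartheta=(c,\varphi)\in(0,\infty)^2$ write $x^{[\vartheta]}=(x/c)^\varphi$, and put $\vartheta_0=(1,1)$. The null hypothesis is that $X$ has distribution function (DF) $F_0(x^{[\vartheta]})$ for some $\vartheta$. Throughout, $F_0$ is one of the following DFs, with density $f_0$ and open support $S$.

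| Family | $F_0(x)$ | $S$ | $\ell(x)$ |
|---|---|---|---|
| Weibull | $1-e^{-x}$ | $(0,\infty)$ | $(x-1,\ 1+(1-x)\log x)$ |
| Pareto | $1-1/x$ | $(1,\infty)$ | $\log x-1$ |
| Fréchet | $e^{-1/x}$ | $(0,\infty)$ | $(1/x-1,\ 1-(1-1/x)\log x)$ |

The MLE $\widehat\vartheta_n$ is the unique solution of $\sum_j\ell(X_j^{[\vartheta]})=0$, supplemented by $c=\min_jX_j$ in the Pareto case. Let $v$ denote the second component of $\ell$ in the Weibull case, and $\ell$ itself otherwise. The components of $v''$ are linearly independent on every interval.

Let $\psi_n$ be the empirical minCF of $\widehat Y_j=X_j^{[\widehat\vartheta_n]}$, $j=1,\dots,n$, and let $\psi_0$ be the minCF of $F_0$. It is convenient to work with
$$Z_n(u)=\sqrt n\,u\{\psi_n(1/u)-\psi_0(1/u)\}=\frac1{\sqrt n}\sum_{j=1}^n\{\min(\widehat Y_j,u)-\mathsf E_0\min(X,u)\},\qquad u>0,$$
where $\mathsf E_0$ refers to sampling from $F_0$. The statistic of MMJ is
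$$\mathcal T_{n,w}=n\int_0^\infty(\psi_n-\psi_0)^2w\,dt=\int_0^\infty Z_n^2(u)\,u^{-4}w(1/u)\,du .$$

A test is a measurable function $\pi_n$ of the sample with values in $[0,1]$, giving the probability of rejection. We call it **monotone** if, for any two samples $\mathbf x,\mathbf x'$,
$$|Z_n(u;\mathbf x)|\le|Z_n(u;\mathbf x')|\ \text{ for all }u>0\quad\Longrightarrow\quad\pi_n(\mathbf x)\le\pi_n(\mathbf x').$$
Every weighted $L^p$ or supremum test is monotone, however its weight depends on $n$. So is every test obtained by maximizing standardized statistics, or minimizing p–values, over a collection of these. No continuity, convexity or limit distribution is required.

Fix $\alpha\in(0,1)$, a nondegenerate compact interval $I\subset S$, an integer $s\ge1$, a number $L>0$ and exponents $1\le p\le r\le\infty$. Put $k=s+2$. Let $\mathcal G(\rho)$ be the set of functions $g$ in the Sobolev space $W^{s,r}(\mathbb R)$ that vanish off $I$ and satisfy
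$$f_0+g\ge0,\qquad\int g=0,\qquad\int\ell g=0,\qquad\|g^{(s)}\|_r\le L,\qquad\|g\|_p\ge\rho .$$
We write $\mathsf E_g$ for sampling from $f_0+g$. The third condition says that the alternative is already standardized, that is, the population likelihood equations hold at $\vartheta_0$. By the invariance proved in MMJ, all results extend to its transforms $cX^{1/\varphi}$.

Tests $\pi_n$ have *asymptotic level* $\alpha$ if $\limsup\mathsf E_0\pi_n\le\alpha$. They are *uniformly consistent at* $\rho_n$ if $\inf_{g\in\mathcal G(\rho_n)}\mathsf E_g\pi_n\to1$.

The closest earlier results concern individual statistics. For a simple hypothesis, Ingster (1987) and Ermakov (2018, 2020) studied the Kolmogorov and Cramér–von Mises tests, whose separation rate is $n^{-s/(2s+2)}$. Balasubramanian et al. (2021) and Hagrass et al. (2023) proved the suboptimality of tests with a fixed kernel. Since the minCF involves one more integration than the DF, these results suggest our exponent for a fixed weight. What is new here is the lower bound over all monotone tests, with estimated parameters and with the exact constant. The link between exact minimax constants and extremal problems for smooth functions is familiar from Lepski and Tsybakov (2000).

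## 3 Coupling of data standardized by the MLE

Let $R_u$ be the residual of $\min(X,u)$ after projection in $L^2(F_0)$ on the constants and the components of $\ell$. Let $Z$ be the continuous centered Gaussian process with covariance $\mathsf E_0R_uR_{u'}$. The space $C(S)$ carries locally uniform convergence. Define
$$\mathcal Z=\Big\{z\in C(S):\ z\not\equiv0,\ \int_S|z|\,|v''|<\infty,\ \int_Szv''=0\Big\}.$$

**Proposition 3.1.** *Let $g_n$ be uniformly bounded functions vanishing off a fixed compact subset of $S$, such that $f_0+g_n$ is a density and $\int\ell g_n=0$. Put $\delta_n(u)=\sqrt n\int\min(x,u)g_n(x)\,dx$. Under $f_0+g_n$, the sequence $\sqrt n(\widehat\vartheta_n-\vartheta_0)$ is tight, and $Z_n-\delta_n$ is tight in $C(S)$. Under the null hypothesis, $Z_n\xrightarrow{\mathcal D}Z$. Moreover $\mathsf P(Z\in\mathcal Z)=1$, and $\operatorname{Var}Z(u)>0$ for $u\in S$.*

The convergence is of the classical type of Durbin (1973). We do not use the limit theorem in the arXiv version of MMJ, whose kernel omits the contribution of $\widehat\varphi_n$.

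Call a sequence $\delta_n\in C^2(\mathbb R)$ *admissible on* a compact set $K\subset S$ if
$$\delta_n=0\text{ off }K,\qquad\int\delta_nv''=0,\qquad\|\delta_n''\|_\infty=o(\sqrt n).$$
For large $n$, the function $g_n=-\delta_n''/\sqrt n$ then satisfies the assumptions of Proposition 3.1, and $\delta_n$ is the associated drift.

**Proposition 3.2.** *Let $z\in\mathcal Z$, let $K\subset S$ be a compact set on which $z$ does not vanish, and let $0<\eta<1/5$. There are $b\in C_c^\infty(S)$ and an open neighborhood $N$ of $z$ with*
$$|b-z|<\eta|z|\quad\text{and}\quad|y-z|<\eta|z|\qquad\text{on }K,\text{ for all }y\in N,$$
*that have the following property. For every $\zeta\in(0,1]$ and every sequence $\delta_n$ admissible on $K$, there are coupled samples $\mathbf X,\mathbf X'$, with processes $Z_n,Z_n'$, such that:*

*(i) their laws are within $o(1)$ in total variation of those of i.i.d. samples from $f_0-(\delta_n-\zeta b)''/\sqrt n$ and from $f_0$, respectively;*

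*(ii) $\sup_{u>0}|Z_n-Z_n'-\delta_n+\zeta b|\to0$ in probability;*

*(iii) outside an event of probability $o(1)$, $Z_n'\in N$ implies $|Z_n(u)|\le|Z_n'(u)|$ for all $u\in(0,\infty)\setminus K$. If $\|\delta_n\|_\infty\to0$, it implies the same for all $u>0$.*

The inequality in (iii) has no error term. This is essential, because a monotone test may be sensitive to arbitrarily small changes in the tails or near the zeros of $Z_n$.

## 4 Limits on the power and consistency of monotone tests

Our first result provides a single sequence of alternatives that defeats all monotone tests.

**Theorem 4.1.** *If $\rho_n=o(n^{-s/(2s+4)})$, there are $g_n\in\mathcal G(\rho_n)$, for all large $n$, such that every sequence of monotone tests satisfies*
$$\limsup_{n\to\infty}\,(\mathsf E_{g_n}\pi_n-\mathsf E_0\pi_n)\le0 .$$
*Against the same $g_n$, the level $\alpha$ Kolmogorov–Smirnov and Cramér–von Mises tests applied to the $\widehat Y_j$ have power tending to one.*

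To state the exact threshold, define $\nu\in(0,\infty]$ by
$$\frac s\nu+\frac2r=\frac kp .$$
Thus $\nu=p$ when $p=r$. Let $q_\nu>0$ be the $(1-\alpha)$–quantile of $\|Z\|_{L^\nu(I)}$, and set
$$C(s,p,r)=\sup_{0\ne h\in C_c^\infty(0,1)}\frac{\|h''\|_p}{\|h\|_\infty^{s/k}\|h^{(k)}\|_r^{2/k}},\qquad\rho_n^*=C(s,p,r)\,L^{2/k}\Big(\frac{q_\nu}{\sqrt n}\Big)^{s/k}.\tag{4.1}$$

The optimal test uses local maxima of $|Z_n|$. Let $\beta_n=1/\log n$, and let $I_n$ be the set of points within distance $\beta_n$ of $I$. For $y\in C(I)$ put
$$\bar y(t)=\max\{|y(u)|:u\in I,\ |u-t|\le\beta_n\},\qquad M_n(y)=\|\bar y\|_{L^\nu(I_n)}.$$

**Theorem 4.2.** *(a) For every $\lambda\in(0,1)$ and every sequence of monotone tests of asymptotic level $\alpha$,*
$$\limsup_{n\to\infty}\ \inf_{g\in\mathcal G(\lambda\rho_n^*)}\mathsf E_g\pi_n<1 .$$
*(b) The monotone test that rejects when $M_n(Z_n)$ exceeds its null $(1-\alpha)$–quantile is uniformly consistent at $\lambda\rho_n^*$ for every $\lambda>1$.*

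The null distribution of $M_n(Z_n)$ is parameter–free. When $p=r$, the test depends on neither $s$ nor $L$. For $p=r=\infty$ the statistic is simply $\sup_I|Z_n|$. For $p=r=2$ its square is $\int Z_n^2\,d\widehat\mu_n$, where $\widehat\mu_n$ is the image of Lebesgue measure on $I_n$ under the map that sends $t$ to the first point attaining $\bar Z_n(t)$. It is thus an $L^2$ statistic with a data–driven weight.

**Remark 4.3.** Some restriction on random weights is unavoidable, since multiplying a weight by a random factor can reproduce any test. Selection rules such as those of Allison and Santana (2015) and Tenreiro (2019) need not give monotone tests, but our rate bound extends to the following situation.

Suppose that $\gamma\ge\gamma_0>0$ in $w(t)=e^{-\gamma t}$ is selected in any manner, and that the critical values are at least $c_0>0$. The test then rejects only if $\mathcal T_{n,w_0}>c_0$, where $w_0(t)=e^{-\gamma_0t}$. This dominating test is monotone. Its asymptotic size is below one, because $\mathcal T_{n,w_0}$ converges in distribution to the squared norm of a centered Gaussian element, by Proposition 3.1 and (8.2) below. Theorem 4.2(a), applied at a level exceeding that size, shows that the rate $n^{-s/(2s+4)}$ cannot be improved.

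## 5 Calculation of the constant

Let $\mathcal E_0(u)=\operatorname{sign}\sin u$. Let the Euler spline $\mathcal E_j$ be the $2\pi$–periodic primitive of $\mathcal E_{j-1}$ with mean zero.

**Proposition 5.1.** *The constant in (4.1) is positive and finite. Moreover,*
$$C(s,p,\infty)=\frac{(2\pi)^{-1/p}\|\mathcal E_s\|_{L^p(0,2\pi)}}{\|\mathcal E_{s+2}\|_\infty^{s/(s+2)}},\qquad 2^{-s/(2k)}\le C(s,2,2)\le0.98^{s/k}.$$

The first formula rests on the inequalities of Kolmogorov (1939) and Ligun (1976). For example, for Lipschitz perturbations and uniform distance ($s=1$, $p=r=\infty$), it gives
$$\rho_n^*=\big(3L^2q_\infty/\sqrt n\big)^{1/3}.$$

## 6 Tests with nonrandom weights

Call a test *quadratic* if it rejects when $\int Z_n^2\,d\mu_n>c_n$. Here the constant $c_n$ and the locally finite measure $\mu_n$ on $(0,\infty)$ are nonrandom but otherwise arbitrary. In the positive statements below, the critical value is the null $(1-\alpha)$–quantile.

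**Theorem 6.1.** *(a) Let $p=r=2$ and $\rho_n^\circ=L^{2/k}(q_2/\sqrt n)^{s/k}$. No sequence of quadratic tests of asymptotic level $\alpha$ is uniformly consistent at $\lambda\rho_n^\circ$ for $\lambda<1$. The test based on $\mathcal T_{n,w}$ with*
$$w(t)=t^{-4}\,\mathbf 1\{1/t\in I\}$$
*is uniformly consistent at $\lambda\rho_n^\circ$ for every $\lambda>1$.*

*(b) Let $p=r=\infty$. For some $\lambda_0>0$, no sequence of quadratic tests of asymptotic level $\alpha$ is uniformly consistent at $\lambda_0n^{-s/(2s+5)}$.*

*(c) Let $w$ be fixed, positive, continuous and integrable. For sufficiently large $\lambda$, the test based on $\mathcal T_{n,w}$ is uniformly consistent at $\lambda n^{-s/(2s+4)}$ if $p=r=2$, and at $\lambda n^{-s/(2s+5)}$ if $p=r=\infty$.*

For $p=r=2$, therefore, the tests of MMJ already have the best rate available to monotone tests. Here $\rho_n^*=C(s,2,2)\rho_n^\circ$. At a given small separation, the best monotone test thus needs asymptotically a fraction
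$$C(s,2,2)^{2k/s}\in[0.5,\ 0.9604]$$
of the observations needed with the best nonrandom weight. For $p=r=\infty$, the supremum test improves on all quadratic tests by a power of $n$.

## 7 Conclusion and outlook

For the alternatives considered, Theorem 4.2 gives the exact limit of what reweighting the minCF, or changing the norm, can achieve. Theorem 4.1 shows that this limit is not inherent in the testing problem, since tests based on the DF go beyond it. A better rate requires the signed shape of $\psi_n-\psi_0$, for instance its increments.

The results are asymptotic and concern the least favorable alternatives, so they do not conflict with the good power reported by MMJ. We have not treated $p>r$ or departures in the tails, and for finite $r$ we have no closed form for $C(s,p,r)$.

## 8 Appendix

We write w.h.p. for "with probability tending to one". Put $\Lambda_{u,\vartheta}(x)=\min(x^{[\vartheta]},u)$. On compact parameter sets, this function is Lipschitz in $(u,\vartheta)$, uniformly in $x$. The empirical process that it indexes is therefore asymptotically equicontinuous under any sequence of sampling laws (van der Vaart and Wellner, 1996, Sections 2.7 and 2.8).

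We also use the interpolation inequalities of Nirenberg (1959). On a fixed bounded interval, for $0\le j<k$ and with a constant $c_1$ independent of $D$,
$$\begin{aligned}\|D^{(j)}\|_r&\le c_1\big(\|D\|_r^{1-j/k}\|D^{(k)}\|_r^{j/k}+\|D\|_r\big),\\ \|D''\|_\infty&\le c_1\big(\|D\|_2^{2s/(2k+1)}\|D^{(k)}\|_\infty^{5/(2k+1)}+\|D\|_2\big).\end{aligned}\tag{8.1}$$

### Proof of Proposition 3.1

For the Weibull and Fréchet families, the log–likelihood is strictly concave in $(\varphi,\varphi\log c)$. At $\vartheta_0$ the score is centered and has bounded moments. The expected Hessian is uniformly negative definite, since $g_n$ vanishes off a fixed compact set. The third derivatives are locally dominated by an integrable function. The usual Taylor expansion therefore gives tightness and asymptotic linearity of $\sqrt n(\widehat\vartheta_n-\vartheta_0)$. For the Pareto family, these follow from $\widehat c_n-1=O_{\mathsf P}(1/n)$ and $1/\widehat\varphi_n=n^{-1}\sum_j\log(X_j/\widehat c_n)$.

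Let $\mathbb G_n$ be the centered empirical process. Equicontinuity and a first–order expansion give, locally uniformly in $u$,
$$Z_n(u)-\delta_n(u)=\mathbb G_n\Lambda_{u,\vartheta_0}+\sqrt n(\widehat\vartheta_n-\vartheta_0)^\top\!\int\nabla_\vartheta\Lambda_{u,\vartheta_0}\,(f_0+g_n)+o_{\mathsf P}(1).$$
This proves tightness. Under the null hypothesis, differentiate the constant function $\vartheta\mapsto\mathsf E_\vartheta\Lambda_{u,\vartheta}$, only in $\varphi$ for the Pareto family. This shows that the right side is $\mathbb G_nR_u+o_{\mathsf P}(1)$. For $u\in S$ we have $R_u\ne0$, because $\min(x,u)$ has a kink.

It remains to check the integral conditions defining $\mathcal Z$. The function $-R_u$ is also the residual of the function $\kappa_u$ defined as follows.

- In the Weibull case, let $\kappa_u(x)=(u-x)_+$ for $u\le1$, and $\kappa_u(x)=(x-u)_+$ for $u>1$. Its $L^2(F_0)$ norm is at most $u^{3/2}$ and $\sqrt2e^{-u/2}$, respectively, while $|v''(u)|=(1+u)/u^2$. Also $\int\kappa_u(x)v''(u)\,du=v(x)-v(1)-v'(1)(x-1)$.
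- In the other cases, let $\kappa_u(x)=\min(1,u)-\min(x,u)$. Its norm is at most $F_0(u)^{1/2}$ for $u\le1$, and $1+\sqrt{2u}$ for $u>1$, while $v''(u)=O(u^{-2})$ at infinity. Since $v'(\infty)=0$, we have $\int\kappa_u(x)v''(u)\,du=v(x)-v(1)$.

In each case $\int\|R_u\|_{L^2(F_0)}|v''(u)|\,du<\infty$ and $\int R_uv''(u)\,du=0$. Hence $\int Zv''$ converges absolutely almost surely and has variance zero. ∎

We record one consequence. Let $\widehat F_n$ be the empirical DF of the $\widehat Y_j$. Since $\sup_x|F_0(x^{[\vartheta]})-F_0(x)|=O(|\vartheta-\vartheta_0|)$,
$$\sup_x\big|\sqrt n(\widehat F_n-F_0)(x^{[\widehat\vartheta_n]})+\delta_n'(x)\big|=O_{\mathsf P}(1).\tag{8.2}$$
Also $\psi_0(t)=t\int_0^{1/t}(1-F_0)$, and likewise for $\psi_n$. Thus (8.2) implies $\sqrt n\|\psi_n-\psi_0\|_\infty=O_{\mathsf P}(1)$ under the null hypothesis.

### Proof of Proposition 3.2

*Step 1: the function $b$.* On any interval, linear independence provides smooth compactly supported functions $v_i^*$ with $\int v_i^*v_j''=\mathbf 1\{i=j\}$. Fix such functions in an interval where $z\ne0$.

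Given $\varepsilon>0$, choose a compact set $K'\subset\{z\ne0\}$ that contains $K$ and their supports and satisfies $\int_{S\setminus K'}|z||v''|<\varepsilon$. Cover $K'$ by the interiors of finitely many disjoint compact intervals $J_1,\dots,J_m\subset\{z\ne0\}$, with union $J$. Choose a smooth $b_0$, vanishing off $J$, such that

- $0<b_0/z<1$ in the interior of $J$;
- $|b_0|$ is monotone near each endpoint of each $J_i$;
- $|b_0/z-(1-\eta/2)|<\varepsilon$ on $K'$.

Since $\int zv''=0$, we have $\int b_0v''=O(\varepsilon)$. For small $\varepsilon$, the function $b=b_0-\sum_i(\int b_0v_i'')v_i^*$ retains the first two properties and satisfies $|b-z|<\eta|z|$ on $K$. In addition, $\int bv''=0$.

Take a compact neighborhood $J^+\subset\{z\ne0\}$ of $J$, and $\eta'\in(0,\eta)$ with $b/z\le1-2\eta'$ on $J$. Set
$$N=\{y:|y-z|<\eta'|z|\text{ on }J^+\}.$$

*Step 2: two transformations.* Put $d_n=\delta_n-\zeta b$. The density $f_0-d_n''/\sqrt n$ has DF $F_0-d_n'/\sqrt n$. Let $Q_n$ be the increasing map that transports $F_0$ to this DF. It fixes points outside $J$, maps each $J_i$ onto itself, and tends to the identity in $C^1(J)$.

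Define the vector
$$V(x,\vartheta)=\big(x^{[\vartheta]}\mathbf 1_{J_1}(x),\dots,x^{[\vartheta]}\mathbf 1_{J_m}(x),\ v(x^{[\vartheta]})\mathbf 1_J(x)\big).$$
Let $\chi\ge0$ be smooth, compactly supported in the interior of $J$, and not identically zero on any $J_i$. Put
$$B(x)=\chi(x)\,\partial_xV(x,\vartheta_0),\qquad G_\tau(x)=x+\tau^\top B(x).$$
For small vectors $\tau$, the map $G_\tau$ is a diffeomorphism that preserves each $J_i$. The matrix
$$\Gamma=\int\chi\,\partial_xV(x,\vartheta_0)\,\partial_xV(x,\vartheta_0)^\top f_0\,dx$$
is positive definite, by the linear independence of the components of $v''$.

*Step 3: exact matching.* Let $\xi_1,\dots,\xi_n$ be i.i.d. with DF $F_0$, and put
$$H(\tau,\vartheta)=\frac1n\sum_jV(G_\tau\xi_j,\vartheta),\qquad\widetilde H(\tau,\vartheta)=\frac1n\sum_jV(Q_nG_\tau\xi_j,\vartheta).$$
Near $(0,\vartheta_0)$, the second derivatives of $H$ are uniformly bounded, and $\widetilde H-H\to0$ in $C^1$, uniformly in the sample. Also $\partial_\tau H(0,\vartheta_0)\to\Gamma$ in probability. The variable $(\widetilde H-H)(0,\vartheta_0)$ has variance $o(1/n)$ and mean
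$$-n^{-1/2}\int V(x,\vartheta_0)\,d_n''(x)\,dx=0,$$
as two integrations by parts on each $J_i$ show. It is therefore $o_{\mathsf P}(n^{-1/2})$.

Let $\vartheta(\tau)$ be the MLE of $(G_\tau\xi_j)_j$. W.h.p. this is a $C^1$ function on $|\tau|\le n^{-1/2}$, with derivative uniformly $O_{\mathsf P}(1)$. This follows from the implicit function theorem, because the normalized likelihood equations have a bounded derivative in $\tau$ and an asymptotically invertible derivative in $\vartheta$. In the Pareto case it follows from the explicit formula, the sample minimum being to the left of $J$ w.h.p. In particular, $\vartheta(\tau)-\vartheta_0=O_{\mathsf P}(n^{-1/2})$ uniformly.

Define
$$\Phi(e,\tau)=\widetilde H(\tau+e,\vartheta(\tau))-H(\tau,\vartheta(\tau)).$$
The preceding estimates give $\sup_\tau|\Phi(0,\tau)|=o_{\mathsf P}(n^{-1/2})$. We can thus choose nonrandom $t_n=o(n^{-1/2})$ such that, uniformly for $|e|,|\tau|\le t_n$,
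$$\Phi(0,\tau)=o_{\mathsf P}(t_n),\qquad\partial_e\Phi=\Gamma+o_{\mathsf P}(1),\qquad\partial_\tau\Phi=o_{\mathsf P}(1).$$
W.h.p. the map $e\mapsto e-\Gamma^{-1}\Phi(e,\tau)$ is a contraction of the ball $|e|\le t_n$ into itself, for all $|\tau|\le t_n$. Its fixed point $e(\tau)$ is $C^1$ and satisfies
$$\Phi(e(\tau),\tau)=0,\qquad\sup|e(\tau)|=o_{\mathsf P}(t_n),\qquad\sup\|e'(\tau)\|=o_{\mathsf P}(1).$$
On the exceptional event put $e=0$.

Now draw $\tau$ uniformly from the ball $|\tau|\le t_n$, independently of the $\xi_j$. Set
$$\sigma=\tau+e(\tau),\qquad X_j'=G_\tau\xi_j,\qquad X_j=Q_nG_\sigma\xi_j .$$
W.h.p., at $\widehat\vartheta=\vartheta(\tau)$, the two samples have the same sum of $x^{[\widehat\vartheta]}$ over each $J_i$, and the same sum of $v(x^{[\widehat\vartheta]})$. They also agree outside $J$. By uniqueness of the solution of the likelihood equations, they have the same MLE $\widehat\vartheta$.

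*Step 4: proof of (i) and (ii).* Given the $\xi_j$, the map $\tau\mapsto\sigma$ is w.h.p. injective. Its Jacobian is $1+o_{\mathsf P}(1)$, and its image lies in a ball of radius $t_n(1+o_{\mathsf P}(1))$ about zero. So the laws of $((\xi_j)_j,\sigma)$ and $((\xi_j)_j,\tau)$ are within $o(1)$ in total variation.

For fixed $\tau$, the density of $G_\tau\xi_1$ is $f_0\{1+O(t_n)\}$. As $nt_n^2\to0$, its $n$–fold product is within $o(1)$ of the null law. This proves (i).

Put $\Delta_n=Z_n-Z_n'$. W.h.p.,
$$\Delta_n(u)=\frac1{\sqrt n}\sum_j\{\Lambda_{u,\widehat\vartheta}(Q_n\xi_j)-\Lambda_{u,\widehat\vartheta}(\xi_j)\}+O(\sqrt n\,t_n).$$
Consider this normalized sum as a process in $(u,\vartheta)$. After centering, it is asymptotically equicontinuous and has variance tending to zero. It therefore tends to zero in probability, uniformly on compact sets. Its mean is
$$-\int\Lambda_{u,\vartheta}\,d_n''=d_n(u)+O(|\vartheta-\vartheta_0|\,\|d_n''\|_\infty),$$
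and the last term is $o_{\mathsf P}(1)$ at $\widehat\vartheta$. Moreover, the matching in Step 3 gives, w.h.p.,
$$\Delta_n(x^{[\widehat\vartheta]})=0\qquad\text{for all }x\notin J.\tag{8.3}$$
This proves (ii).

*Step 5: proof of (iii).* Choose $\varepsilon>0$ so small that, within distance $2\varepsilon$ of each endpoint of each $J_i$, we have $\delta_n=\chi=0$ and $|b|$ is monotone.

Suppose $z>0$ on $J_i=[l,l']$; the other sign is symmetric. The formula for the DF in Step 2 gives
$$Q_nx\le x\ \text{ on }[l,l+2\varepsilon],\qquad Q_nx\ge x\ \text{ on }[l'-2\varepsilon,l'].$$
Let $u=x^{[\widehat\vartheta]}$ with $x\in[l,l+\varepsilon]$. By the matching, observations outside $J_i$ contribute zero in total to $\Delta_n(u)$. An observation in $J_i$ contributes a nonpositive term if $\xi_j\le l+2\varepsilon$. Otherwise it contributes zero, for large $n$. Hence $\Delta_n(u)\le0$.

For $x\in[l'-\varepsilon,l']$ the same conclusion follows from $\min(y,u)=y-(y-u)_+$ and the equality of the sums over $J_i$.

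Now consider any $u=x^{[\widehat\vartheta]}$ with $x\in J$, assuming that $u\notin K$ or that $\|\delta_n\|_\infty\to0$. W.h.p. all such $u$ lie in $J^+$, and by (ii), uniformly,
$$\Delta_n(u)/z(u)=-\zeta b(u)/z(u)+o_{\mathsf P}(1).$$
This ratio is at least $-1+\eta'$ w.h.p. It is also nonpositive. Near the endpoints we have just proved this, and elsewhere $b/z$ is bounded away from zero. If $Z_n'\in N$, then $Z_n'(u)/z(u)>1-\eta'$, and so
$$0\le Z_n(u)/z(u)\le Z_n'(u)/z(u).$$
Together with (8.3), this proves (iii). ∎

We shall remove the shift $\zeta b$ by a change of measure. Let $P_n$ and $\widetilde P_n$ be the laws of samples from $f_n=f_0-\delta_n''/\sqrt n$ and from $f_n+\zeta b''/\sqrt n$. For large $n$,
$$\int\Big(\frac{d\widetilde P_n}{dP_n}\Big)^2dP_n=\Big(1+\frac{\zeta^2}n\int\frac{(b'')^2}{f_n}\Big)^n\le\exp\Big(2\zeta^2\int\frac{(b'')^2}{f_0}\Big).\tag{8.4}$$

### Proof of Theorem 4.1

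*The alternatives.* Fix an interior point $u_0$ of $I$ and $0\ne h\in C_c^\infty(0,1)$, extended with period one. Let $\varepsilon_n\to0$, and define $\omega_n$ by $\varepsilon_n\omega_n^k\|h^{(k)}\|_\infty=L\sqrt n$.

Restrict $h(\omega_n(u-u_0))$ to each of three consecutive blocks of $\lfloor\varepsilon_n\omega_n\rfloor$ periods, starting at $u_0$. Since $v$ has at most two components, some linear combination of the three restrictions, with largest absolute coefficient one, is orthogonal to $v''$. Let $\delta_n$ be $\varepsilon_n$ times this combination, and put $g_n=-\delta_n''/\sqrt n$.

If $\varepsilon_n\to0$ slowly enough, then for large $n$
$$\|g_n^{(s)}\|_r\le L,\qquad\|g_n\|_p\asymp\varepsilon_n^{s/k+1/p}n^{-s/(2k)}\gg\rho_n,\qquad\|\delta_n'\|_2\asymp\varepsilon_n^{3/2}\omega_n\to\infty .$$
The sequence $\delta_n$ is eventually admissible on every compact neighborhood of $u_0$ in $S$, and $\|\delta_n\|_\infty\to0$. By (8.2), the Kolmogorov–Smirnov and Cramér–von Mises statistics are tight under the null hypothesis and tend to infinity in probability under $g_n$.

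*Monotone tests.* For each $z\in\mathcal Z$ with $z(u_0)\ne0$, apply Proposition 3.2 with $K$ a small neighborhood of $u_0$. This gives $b_z$ and $N_z$. Countably many of the $N_z$ cover a set of probability one for $Z$.

Given $\varepsilon>0$, inner regularity yields finitely many disjoint compact sets, each contained in some $N_{z_i}$, with total probability above $1-\varepsilon$. Enlarge them to open sets $U_i\subset N_{z_i}$ at positive mutual distances, in the usual translation–invariant metric of $C(S)$. Enlarge these by a fixed small distance to disjoint sets $U_i^+$.

For sufficiently small $\zeta$, parts (ii) and (iii) of Proposition 3.2 show that, outside an event of probability $o(1)$,
$$Z_n'\in U_i\quad\Longrightarrow\quad Z_n\in U_i^+\ \text{ and }\ \pi_n(\mathbf X)\le\pi_n(\mathbf X').$$
By (8.4), the total variation distance between $\widetilde P_n$ and $P_n$ is $O(\zeta)$. Therefore
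$$\mathsf E_0[(1-\pi_n)\mathbf 1\{Z_n\in U_i\}]\le\mathsf E_{g_n}[(1-\pi_n)\mathbf 1\{Z_n\in U_i^+\}]+O(\zeta)+o(1).$$
Sum over $i$ and apply the portmanteau theorem to obtain
$$\limsup(\mathsf E_{g_n}\pi_n-\mathsf E_0\pi_n)\le\varepsilon+O(\zeta).$$
Let $\zeta\to0$, and then $\varepsilon\to0$. ∎

The remaining lower bounds follow from one lemma.

**Lemma 8.1.** *Let $\pi_n$ have asymptotic level $\alpha$, and let $\mathcal B\subset\mathcal Z$ be a Borel set with $\mathsf P(Z\in\mathcal B)>\alpha$. Suppose that for each $z\in\mathcal B$ there are $K$ and $\eta$ as in Proposition 3.2, and a sequence $\delta_n$ admissible on $K$, such that for large $n$:*

*(A) $-\delta_n''/\sqrt n\in\mathcal G(\rho_n)$;*

*(B) $\pi_n(\mathbf x)\le\pi_n(\mathbf x')$ whenever the processes $Z_n,Z_n'$ of $\mathbf x,\mathbf x'$ satisfy*
$$|Z_n|\le|Z_n'|\ \text{ off }K,\qquad|Z_n-\delta_n|\le3\eta|z|\ \text{ and }\ |Z_n'|\ge(1-\eta)|z|\ \text{ on }K.$$

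*Then $\limsup_n\inf_{g\in\mathcal G(\rho_n)}\mathsf E_g\pi_n<1$.*

*Proof.* By separability, finitely many of the neighborhoods from Proposition 3.2, say $N_1,\dots,N_m$, have a union of probability at least $\alpha+\varepsilon$, for some $\varepsilon>0$. By the portmanteau theorem,
$$\max_i\mathsf E_0[(1-\pi_n)\mathbf 1\{Z_n\in N_i\}]\ge\varepsilon/m-o(1).$$
Use the $i$th coupling with $\zeta=1$. If $Z_n'\in N_i$, then on $K$
$$|Z_n-\delta_n|\le|Z_n'-z|+|z-b|+o_{\mathsf P}(1).$$
So the conditions in (B) hold, outside an event of probability $o(1)$. For the maximizing $i$ it follows that $\int(1-\pi_n)\,d\widetilde P_n\ge\varepsilon/m-o(1)$. By the Cauchy–Schwarz inequality and (8.4), $\int(1-\pi_n)\,dP_n$ is then bounded away from zero. ∎

In the constructions below it suffices to check that $\int\delta_nv''\to0$. Indeed, we may subtract $\sum_i(\int\delta_nv_i'')v_i^*$, with fixed $v_i^*$ supported in $K$. This gives exact orthogonality and changes $\delta_n$ and each of its derivatives by $o(1)$. We make this correction without further comment.

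### Proof of Theorem 4.2

Write $C=C(s,p,r)$.

*Part (a).* Choose $h\in C_c^\infty(0,1)$ with $\|h\|_\infty=1$ and with ratio $C'$ in (4.1), and choose $0<q'<q_\nu$ and $0<\lambda'<1$, so that
$$C'(q')^{s/k}(\lambda')^{2/k}>\lambda Cq_\nu^{s/k}.$$
We may assume $\int h=0$, since $h(2u)-h(2u-1)$ has the same ratio. Extend $h$ with period one. The set $\mathcal B=\{z\in\mathcal Z:\|z\|_{L^\nu(I)}>q'\}$ has probability greater than $\alpha$.

For $z\in\mathcal B$, choose $\eta>0$, finitely many disjoint compact intervals $K_i\subset I$ with union $K$, and numbers $a_i$ such that
$$0<a_i\le(1-5\eta)\min_{K_i}|z|,\qquad A:=\Big\|\sum_ia_i\mathbf 1_{K_i}\Big\|_\nu>q'.$$
On as many whole periods as fit in $K_i$, put
$$\delta_n(u)=a_i\,h\big(\omega_i(u-\min K_i)\big),\qquad\omega_i=\omega\,a_i^{(\nu/r-1)/k}.$$
Elsewhere put $\delta_n=0$. When $p=r=\infty$, interpret $\nu/r$ and $\nu/p$ as one.

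We have $a_i\omega_i^k=\omega^ka_i^{\nu/r}$ and $a_i\omega_i^2=\omega^2a_i^{\nu/p}$. Hence, as $\omega\to\infty$,
$$\|\delta_n^{(k)}\|_r\sim\omega^k\|h^{(k)}\|_rA^{\nu/r},\qquad\|\delta_n''\|_p\sim\omega^2\|h''\|_pA^{\nu/p}.$$
Choose $\omega$ so that the first right side equals $\lambda'L\sqrt n$. The second then equals $C'A^{s/k}(\lambda'L\sqrt n)^{2/k}$.

Also $\|\delta_n''\|_\infty=O(n^{1/k})=o(\sqrt n)$, and $\int\delta_nv''\to0$ because $\int h=0$. So $\delta_n$ is admissible, and (A) holds with $\rho_n=\lambda\rho_n^*$.

For large $n$ we have $|\delta_n|\le(1-4\eta)|z|$ on $K$. The conditions in (B) then imply $|Z_n|\le|Z_n'|$ everywhere, so (B) follows from monotonicity. Lemma 8.1 completes the proof of (a).

*Part (b).* The support of the law of $Z$ is a linear space, so the law of $\|Z\|_{L^\nu(I)}$ has support $[0,\infty)$. Under the null hypothesis, $M_n(Z_n)\xrightarrow{\mathcal D}\|Z\|_{L^\nu(I)}$. The critical values therefore converge to $q_\nu$.

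Take any sequence $g_n\in\mathcal G(\lambda\rho_n^*)$. These functions are uniformly bounded, so Proposition 3.1 applies. Their drifts satisfy $\delta_n''=-\sqrt ng_n$, and $\delta_n'$ vanishes off $I$.

Fix $\varepsilon>0$. Smooth functions on $\mathbb R$ whose derivative vanishes off $I$ are dense in $C(I)$. By tightness, there is a finite set of them such that, with probability at least $1-\varepsilon$, one member $y$ satisfies $\sup_I|Z_n-\delta_n-y|\le\varepsilon$.

Suppose that this occurs and that the test accepts. Put $D=\delta_n+y$, and fix $A>q_\nu$. Since $M_n^{\min(\nu,1)}$ is subadditive, for small $\varepsilon$ and large $n$ we have
$$M_n(D)\le A,\qquad\|D^{(k)}\|_r\le L\sqrt n+O(1),\qquad D'=0\text{ off }I.$$
We claim that these facts imply
$$\|D''\|_p\le(1+o(1))\,CA^{s/k}(L\sqrt n)^{2/k}.\tag{8.5}$$
As $\|D''\|_p=\sqrt n\|g_n\|_p+O(1)$, this is impossible for large $n$ when $A$ is close enough to $q_\nu$. Thus the probability of acceptance is eventually at most $\varepsilon$, which proves (b).

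To prove (8.5), write $\beta=\beta_n$. First, $\|D\|_\infty\le(2\beta)^{-1/\nu}A$. By (8.1), for $j<k$, the $L^r$ norm of $D^{(j)}$ on a fixed bounded neighborhood of $I$ is at most $n^{j/(2k)}$ times a power of $\log n$. The same holds for its $L^p$ norm.

Take $0\ne\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$, and put $h_t(u)=\chi((u-t)/\beta)D(u)$ for $t\in I_n$. Since $D$ is constant on either side of $I$, we have $\|h_t\|_\infty\le\bar D(t)$. Rescaling (4.1), which extends to $h_t$ by mollification, gives
$$\|h_t''\|_p\le C\{(2\beta)^{1/\nu}\bar D(t)\}^{s/k}\|h_t^{(k)}\|_r^{2/k}.$$
Take the $L^p(I_n)$ norm in $t$ and apply Hölder's inequality. With norms now taken over $(t,u)\in I_n\times\mathbb R$, and derivatives in $u$, we get
$$\|h''\|_p\le C(2\beta)^{s/(\nu k)}A^{s/k}\|h^{(k)}\|_r^{2/k}.$$
Leibniz's rule and the bounds on the lower derivatives yield
$$\|h''\|_p\ge\beta^{1/p}\{\|\chi\|_p\|D''\|_p-o(n^{1/k})\},\qquad\|h^{(k)}\|_r\le(2\beta)^{1/r}L\sqrt n\,(1+o(1)).$$
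The powers of $\beta$ cancel, since $s/(\nu k)+2/(rk)=1/p$. This gives (8.5) with an extra factor $2^{1/p}/\|\chi\|_p$, which can be made arbitrarily close to one. ∎

### Proof of Proposition 5.1

Positivity is clear. Finiteness follows from (8.1), since on $(0,1)$ we have $\|h''\|_p\le\|h''\|_r$ and $\|h\|_r\le\min(\|h\|_\infty,\|h^{(k)}\|_r)$.

Ligun's (1976) inequality, due to Kolmogorov (1939) for $p=\infty$, states that every $2\pi$–periodic $h\in W^{k,\infty}$ satisfies
$$\|h''\|_{L^p(0,2\pi)}\le\|\mathcal E_{k-2}\|_{L^p(0,2\pi)}\big(\|h\|_\infty/\|\mathcal E_k\|_\infty\big)^{(k-2)/k}\|h^{(k)}\|_\infty^{2/k}.$$
Periodic extension and rescaling give the upper bound for $C(s,p,\infty)$.

For the reverse bound, take $h(u)=\chi(u)\mathcal E(\omega u)$, where $\mathcal E$ is a mollification of $\mathcal E_k$ and $\chi\in C_c^\infty(0,1)$ takes values in $[0,1]$. Let $\omega\to\infty$, then let $\chi\uparrow1$ and remove the mollification. Using $\sin$ in place of $\mathcal E$ gives $C(s,2,2)\ge2^{-s/(2k)}$.

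Finally, let $\|h\|_\infty=1$ and $\theta=\|h'\|_2^2/\|h''\|_2$. Integration by parts gives
$$\theta\le\|h\|_2,\qquad\|(h')^2\|_2\le3\|h''\|_2,\qquad\int h^2(h')^2\le\tfrac13\|h''\|_2 .$$
Splitting $(h')^2=h^2(h')^2+(1-h^2)(h')^2$, we obtain
$$\theta\le\min\Big\{\|h\|_2,\ \tfrac13+3\sqrt{1-\|h\|_2^2}\Big\}\le0.98 .$$
Integration by parts also shows that $j\mapsto\|h^{(j)}\|_2$ is log–convex, so $\|h''\|_2^{k-1}\le\|h'\|_2^{k-2}\|h^{(k)}\|_2$. This rearranges to $\|h''\|_2\le\theta^{s/k}\|h^{(k)}\|_2^{2/k}$. ∎

### Proof of Theorem 6.1

*Lower bounds.* For quadratic tests, the triangle inequality shows that (B) of Lemma 8.1 holds whenever
$$\|\delta_n\|_{L^2(K,\mu_n)}\le(1-4\eta)\|z\|_{L^2(K,\mu_n)}.\tag{8.6}$$

For (a), choose $q'<q_2$ and $\lambda'<1$ close to $q_2$ and $1$, respectively. Let $\mathcal B=\{z\in\mathcal Z:\|z\|_{L^2(I)}>q'\}$. For $z\in\mathcal B$, choose $\eta>0$ and a smooth function $a$ with support $K\subset I\cap\{z\ne0\}$, such that $|a|\le(1-5\eta)|z|$ and $A=\|a\|_2>q'$.

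One of the two functions $\sqrt2\,a(u)\sin\omega u$ and $\sqrt2\,a(u)\cos\omega u$ has $L^2(\mu_n)$ norm at most that of $a$. Take it as $\delta_n$, with $\omega^kA=\lambda'L\sqrt n$. Then $\int\delta_nv''\to0$, and (8.6) holds for large $n$. Also $\|\delta_n^{(j)}\|_2\sim\omega^jA$ for $j=2$ and $j=k$, which gives (A) with $\rho_n=\lambda\rho_n^\circ$.

For (b), choose a short compact interval $K\subset I$ and $\varepsilon>0$ such that $\mathcal B=\{z\in\mathcal Z:\min_K|z|>\varepsilon\}$ has probability greater than $\alpha$. Take $\eta=1/10$. Divide $K$ into $m_n=\lfloor c_2n^{1/(2k+1)}\rfloor$ equal cells. The interior of one of them has $\mu_n$–measure at most $\mu_n(K)/m_n$.

Let $\delta_n$ be a fixed smooth bump, rescaled to that cell and to height $\varepsilon\sqrt{m_n}/2$. Then $\int\delta_nv''=O(m_n^{-1/2})$, and (8.6) holds for large $n$. Moreover $\|\delta_n^{(j)}\|_\infty\asymp m_n^{j+1/2}$ for $j\le k$. For small $c_2$, the smoothness constraint is therefore satisfied, and
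$$\|\delta_n''\|_\infty/\sqrt n\asymp n^{-s/(2s+5)}.$$
Lemma 8.1 now gives both lower bounds.

*Upper bounds.* Use the function $D=\delta_n+y$ from the proof of Theorem 4.2(b). For the weight in (a), $\mathcal T_{n,w}=\|Z_n\|_{L^2(I)}^2$. Acceptance therefore gives $\|D\|_{L^2(I)}\le A$, with $A$ arbitrarily close to $q_2$.

The derivatives $D',\dots,D^{(k-1)}$ vanish at both ends of $I$. Integration by parts shows that $j\mapsto\|D^{(j)}\|_{L^2(I)}$ is log–convex, so
$$\|D''\|_2\le A^{s/k}\{L\sqrt n+O(1)\}^{2/k}.$$
This contradicts $\|g_n\|_2\ge\lambda\rho_n^\circ$ for $\lambda>1$, and proves (a).

For (c), the critical values are bounded, by the consequence of (8.2) noted above. Also
$$\mathcal T_{n,w}\ge\min_{u\in I}\{u^{-4}w(1/u)\}\,\|Z_n\|_{L^2(I)}^2 .$$
Acceptance thus bounds $\|D\|_{L^2(I)}$ by a constant that does not depend on $\varepsilon\le1$. The same log–convexity argument settles $p=r=2$, and the second inequality in (8.1) settles $p=r=\infty$. ∎
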